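# When classical causal bounds survive a quantum common cause

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entangled common cause can violate the classical bounds on a causal effect in the instrumental scenario, even when the observed data have a classical explanation. We determine where else this happens. We consider finite-valued variables, strictly positive observational data and one joint intervention. The causal graph is arbitrary, except that each confounded group containing a treatment has a hidden cause common to all its members. If the outcome set contains its own untreated parents, the classical bounds hold for all quantum common causes exactly when the graph avoids four patterns. For other outcome sets the same test gives a sufficient condition. It runs in polynomial time. The proof starts from the fact that any two experimental regimes on a quantum common cause have a joint classical causal model. Non-signaling boxes lack this property, so there are graphs whose classical bounds hold in quantum theory for all alphabets but fail for two Popescu–Rohrlich boxes.

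*Introduction—* When a causal effect cannot be computed from observational data, it can often be bounded. Balke and Pearl found the sharp bounds for the binary instrumental scenario [1], and such bounds are now derived automatically for much larger graphs [2,3]. These methods treat the hidden common cause as a random variable.

Gachechiladze, Miklin and Chaves showed that this assumption matters [4]. With an entangled common cause, the true effect can lie outside the Balke–Pearl interval, although the observed data are compatible with a classical model. They also asked whether some causal principle constrains quantum correlations.

Later work related their violation to the CHSH inequality [5] and gave numerical methods for bounding effects under quantum confounding [6]. Closest to the present work, Lauand, Bekele and Wolfe classified the graphs on three observed variables in which observational and interventional tables can be jointly non-classical [7].

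Here we address the question faced by a user of causal bounds. Given a graph of any size and a particular intervention, can the classical answer be trusted without knowing whether the common cause is quantum? For point identification, the analogous problem has a complete graphical solution [8,9]. We give a complete graphical solution for bounds, under the two restrictions stated in the abstract.

The answer is specific to quantum theory. Some bounds are protected by the orthogonality of exclusive quantum events, and non-signaling alone does not protect them. This yields a causal principle that quantum theory obeys and Popescu–Rohrlich (PR) boxes [10] violate.

*Causal effects with hidden common causes—* Consider a directed acyclic graph with finite-valued observed variables and parentless hidden causes. In a quantum model, each hidden cause independently distributes a state among its children. Each observed variable $V$ measures the systems it receives, and its *setting* is the list $\mathrm{pa}_V$ of values of its observed parents. The observed distribution is

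$$p=\mathrm{tr}\Big[\rho\bigotimes_V M_V(v\,|\,\mathrm{pa}_V)\Big],\tag{1}$$

where $\rho$ is the product of the states. Dimensions are unrestricted. In a classical model the hidden causes are random variables.

A *query* consists of disjoint sets $\mathcal A$ of treatments and $\mathcal B$ of outcomes. The intervention $do(\mathbf a)$ removes the measurements of $\mathcal A$ and inserts the values $\mathbf a$ into the settings of their children.

**Definition.** A query is *robust* if the following holds for all finite alphabets and all $\mathbf a$. Whenever a quantum model gives a strictly positive $p$ that has a classical model, some classical model reproduces both $p$ and $p(\mathcal B|do(\mathbf a))$.

Robustness thus means that every classical constraint on $p(\mathcal B|do(\mathbf a))$ inferred from such data remains true.

A query is *closed* if every observed parent of an outcome is an outcome or a treatment. The effect of $\mathcal A$ on all other variables is an example. Any query can be closed by repeatedly adding untreated parents to $\mathcal B$. It is robust if its closure is.

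A *district* is a connected component of the observed variables under the relation of sharing a hidden cause. For a closed query, call a district $S$ *unresolved* if a treatment in $S$ has a child in $S\cap\mathcal B$. The other districts contribute identifiable factors to the effect. Throughout we assume:

**(H)** In each unresolved district, one hidden cause is a parent of all members.

This holds for every graph with one hidden cause, and for every graph in which each variable has at most one hidden parent. It does not restrict the arrows between observed variables.

*Two regimes of a quantum common cause—* Let $S$ be a district with a cause common to all its members. Its *inputs* are the observed variables outside $S$ that have a child in $S$. A *regime* fixes the values of the inputs and possibly intervenes on some members of $S$.

**Result 1.** *For every quantum model on $S$ and any two regimes, one classical model on the same graph reproduces the distributions of both.*

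In particular, a single binary input never reveals a quantum common cause through observation alone. This was known for the binary instrumental scenario [11]. Result 1 gives it for every graph on $S$ and all alphabets. The violation in Ref. [4] necessarily uses at least three regimes.

The proof, in Appendix A, combines local orthogonality [12] with the max-flow min-cut theorem. It is a causal form of the observation that perfect exclusivity graphs admit no quantum advantage [13,14]. The main work lies in going further, since observational data already contain one regime for every value of the inputs.

*A graphical criterion—* Fix a closed query and an unresolved district $S$, and put $T=S\cap\mathcal B$. We say that one variable *reaches* another if there is a directed path between them, possibly of length zero, whose vertices after the first lie in $S$. We write $\mathrm{ch}(X)$ for the children of $X$ in $S$.

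- A member of $T$ is *affected* if a treatment in $S$ reaches it.
- An input is *free* if it belongs to $\mathcal B$ and has a child in $T$.
- An input $X$ is *transparent* if it is a parent of every member of $S$ that it reaches, and for every input $X'$ one of $\mathrm{ch}(X)$, $\mathrm{ch}(X')$ contains the other.

The four patterns are as follows.

**(P1)** There is an arrow $U\to V$, with $U\in S$ and $V\in T$, such that an input and a treatment in $S$ both reach $U$ along paths containing no parent of $V$ other than $U$. The treatment may be $U$ itself.

**(P2)** A free input reaches an affected variable without being its parent.

**(P3)** Each of two affected variables has a free input as a parent that the other lacks.

**(P4)** There are arrows $A\to C$ and $X\to D$, where $A\in S$ is a treatment, $X$ is a free input and $C,D\in T$. The arrows $X\to C$ and $A\to D$ are absent. In addition, either $C\to D$ is absent or $X$ is not transparent.

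**Result 2.** *Under (H), a closed query is robust if and only if no unresolved district contains any of (P1)–(P4). If it is not robust, two maximally entangled qubit pairs and shared randomness suffice for a violation.*

The proof is in Appendix B. The patterns involve only adjacency and reachability, so they can be tested in polynomial time.

The instrumental scenario is the smallest case of (P1). At the other extreme, if one hidden cause acts on all observed variables, there are no inputs and every query is robust.

The criterion also has less obvious consequences. Take a chain $A\to C\to D$ with a cause common to all three, and add an unconfounded parent $X$ of $D$. The effect of $A$ on $(C,D,X)$ is robust. Now attach to the hidden cause one more variable, with its own unconfounded parent and no children. It influences neither the treatment nor the outcomes. Yet $X$ is no longer transparent, and robustness is lost. The extra data tighten the classical bounds in a way that quantum theory does not respect.

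The average causal effect (ACE) compares two interventions. For a binary treatment, the criterion protects this comparison too (Appendix C).

**Result 3.** *Let $\mathcal A$ consist of one binary variable. Suppose that the closure of the query satisfies (H) and has none of (P1)–(P4) in its unresolved districts. If a quantum model gives a strictly positive $p$ that has a classical model, then one classical model reproduces $p$, $p(\mathcal B|do(0))$ and $p(\mathcal B|do(1))$. Hence all classical bounds on the ACE remain valid.*

*Causal bounds in post-quantum theories—* Let one hidden cause act on five binary variables with arrows

$$A\to C\to B,\qquad A\to C'\to B',\qquad C\to C'.$$

With strings listing the values of $(C,C',B,B')$, every classical model satisfies

$$p(0111|do(A{=}1))+p(1001|do(A{=}1))\le 1-p(0000)-p(1110).\tag{2}$$

By Result 2, quantum models satisfy Eq. (2) and every other classical bound for this intervention. This remains so if the alphabets are enlarged.

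**Result 4.** *A non-signaling common cause can violate Eq. (2), with strictly positive observational data that have a classical model. On a larger graph, two PR boxes suffice to violate a classical bound for a robust query.*

The proof is in Appendix D.

*Discussion—* Results 1 and 4 suggest a principle: any two regimes on a common cause can be explained by the same classical mechanisms. Quantum theory obeys it, and PR boxes do not. It follows from local orthogonality, which almost-quantum correlations also satisfy [15], so it does not single out the quantum set. It is therefore a partial answer to the question raised in Ref. [4].

Two classification problems remain open here. The first concerns districts held together only by several overlapping causes, where (H) fails. The second concerns queries that are not closed, for which our condition is sufficient but not necessary. For example, take $A\to B$ and $X\to C\to B$, with a cause common to $A,B,C$. The closure of the effect of $A$ on $B$ contains (P2). For $B$ alone, however, the only classical constraint is $p(b|do(a))\ge p(a,b)$, which quantum models also obey.

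## Appendix

**Notations.** A *run* assigns a setting and an outcome to some members of $S$. Two runs *conflict* if some variable has the same setting but different outcomes in them. In a regime, settings are computed from the inputs and earlier outcomes. Hence two distinct runs of one regime conflict at the first variable on which they differ. We use two facts.

**(C)** A family of regime distributions has a classical model if and only if it has a coupling in which, almost surely, no two runs conflict.

Indeed, we may absorb all local noise into the common cause. A classical model is then a random table of responses to settings, and running every regime on one table gives the coupling. Conversely, non-conflicting runs fill part of a table, and the other entries can be chosen arbitrarily.

**(LO)** In a quantum model, the probabilities of pairwise conflicting runs sum to at most one [12].

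To see this, dilate all measurements to projective ones. Each run corresponds to a tensor product of projectors, and conflicting runs give orthogonal projectors.

### A. Proof of Result 1

Let $q,q'$ be the two distributions. Form a bipartite network with the runs of the first regime on the left and those of the second on the right. Give them supplies $q$ and demands $q'$, and join non-conflicting pairs by edges of infinite capacity.

A finite cut has capacity $2-q(E)-q'(E')$, where every run in $E$ conflicts with every run in $E'$. All runs in these two sets then conflict pairwise, so by (LO) the capacity is at least one. There is therefore a flow of value one. This flow is the coupling required by (C). ∎

### B. Proof of Result 2

**Part 1. Reduction to one district.** For a subset $R$ of a district, let $Q_R$ be the expression (1) with only the measurements of $R$ retained. Independence of the hidden causes and closedness of the query give

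$$p=\prod_S Q_S,\qquad p(\mathcal B|do(\mathbf a))=\prod_S Q_{S\cap\mathcal B}\big|_{\mathcal A=\mathbf a}.\tag{3}$$

Either product, if strictly positive, determines its factors. This is the argument of Tian and Pearl [8], which uses only normalization of the measurements. The marginal of $p$ on an initial segment $I$ of a topological order is $\prod_S Q_{S\cap I}$. Taking ratios gives $Q_S=\prod_{V\in S}p(v|\text{earlier variables})$. The second product is treated in the same way.

If $S$ is not unresolved, then $Q_{S\cap\mathcal B}$ is a marginal of $Q_S$. The query is therefore robust if every unresolved district has the following property:

$$\text{whenever a quantum } Q_S \text{ is classical, so is the pair } (Q_S,\,Q_T|_{\mathcal A=\mathbf a}).\tag{4}$$

Both kernels are understood for all values of their remaining inputs.

Conversely, suppose (4) fails for some $S$. Use the common cause to mix in, with a small weight, a model with uniformly random outcomes. Both kernels become positive and $Q_S$ stays classical. The pair stays non-classical, since classical pairs form a closed polytope. Make all variables outside $S$ independent and uniform. By uniqueness of the factors in (3), the query is not robust.

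It remains to show that (4) holds exactly when $S$ has none of the patterns. Parts 2–4 assume that it has none, and Parts 5 and 6 prove the converse.

**Part 2. Layers.** Call an input *frozen* if it is not free. Give each frozen input a reference value, taken from $\mathbf a$ if it is a treatment. Call a free input *common* if it is a parent of all affected variables, and *contested* otherwise.

Let $X$ be contested, and take an affected variable that is not its child. On a path from a treatment in $S$ to this variable, let $A$ be the last treatment and $C$ its successor. Then $C\in T$, and $C\notin\mathrm{ch}(X)$ because (P2) is absent. Since (P4) is absent, every child of $X$ in $T$ is a child of $A$ or $C$, and so is affected.

A path by which $X$ reaches $T$ either passes through a treatment or lies in $T$ after its first vertex. Its endpoint is affected in both cases, and is thus a child of $X$. Since (P3) is absent, the sets $T\cap\mathrm{ch}(X)$ of the contested inputs are nested.

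Merge contested inputs with the same children in $S$. List the resulting inputs as $X_1,\dots,X_k$ by decreasing number of children in $T$, breaking ties by decreasing number of children in $S$. Define

$$H_i=\{V\in S:\ \text{none of } X_{i+1},\dots,X_k \text{ reaches } V\},\qquad L_i=H_i\setminus H_{i-1},$$

for $0\le i\le k$, with $H_{-1}=\emptyset$. Each $H_i$ contains the parents in $S$ of its members, and $H_k=S$. For $i\ge1$ we have three properties.

1. $T\setminus H_{i-1}=T\cap\mathrm{ch}(X_i)$. In particular, $X_1,\dots,X_i$ are parents of every member of $T\cap L_i$.
2. Suppose a treatment $A\in S$ has a child $C\in T\cap H_{i-1}$. Then every member of $T\setminus H_{i-1}$ is a child of $A$ or of $C$. If $X_i$ is not transparent, every such member is a child of $A$.
3. If $X_i$ is transparent, then $S\setminus H_{i-1}=\mathrm{ch}(X_i)$. Every input with a child in $H_{i-1}$ is then a parent of all of $S\setminus H_{i-1}$.

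Property 1 follows from the preceding paragraphs, and property 2 restates the absence of (P4). For property 3, transparency and the chosen order give $\mathrm{ch}(X_j)\subsetneq\mathrm{ch}(X_i)$ for $j>i$, and $\mathrm{ch}(X_i)$ contains everything that its members reach. Its second assertion is the comparability required by transparency.

**Part 3. A sequential coupling.** Keep the frozen inputs at their reference values, and fix a value $g$ of the common inputs. For each $(x_1,\dots,x_k)$ we compare two ways of measuring all of $S$.

In the *natural* regime there is no intervention. In the *twin* regime, members of $T$ read the values $\mathbf a$ from their treated parents, while all other variables read their parents' actual outcomes. The marginal of the twin regime on $T$ is the required $Q_T$. We say that a treatment in $S$ *deviates* if its outcome differs from its value in $\mathbf a$.

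**Lemma.** *The natural and twin outcomes $(o_i,\tilde o_i)$ on $L_i$ can be drawn for $i=0,\dots,k$ in turn, from kernels $\gamma_i$ depending only on $g$, on $x_1,\dots,x_i$ and on earlier outcomes, so that:*

*(a) both runs have the correct distributions;*

*(b) they do not conflict on $T\cup L_0$;*

*(c) if $X_i$ is not transparent, then $o_i$ is independent of $\tilde o_{<i}$ given $o_{<i}$.*

*Proof.* A *history* is a sequence $h=(o_0,x_1,o_1,\dots,x_i,o_i)$. It defines a natural run and a twin run on $H_i$. Their probabilities $q(h)$ and $\tilde q(h)$ do not depend on later inputs. We include the empty history, for which $q=\tilde q=1$.

Call $h$ *settled* if $i=k$, or if for some non-transparent $X_j$ with $j\le i+1$, a treatment with a child in $T\cap H_{j-1}$ deviates in $h$. Extensions of settled histories are settled.

Define capacities $c(h)$ backwards. If $h$ is settled, put $c(h)=\min\{q(h),\tilde q(h)\}$. Otherwise, for each value $x$ of the next input, form a bipartite network on the outcomes of the next layer. (For the empty history there is no $x$.)

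- Left vertex $o$ has supply $q(h,x,o)$, and right vertex $\tilde o$ has demand $\tilde q(h,x,\tilde o)$.
- The edge with $o=\tilde o$ has capacity $c(h,x,o)$.
- If $o\ne\tilde o$ and the two runs do not conflict, they are joined by an edge of infinite capacity.

Let $c(h)$ be the minimum over $x$ of the maximal flow.

We claim that there is a set $K(h)$ of pairwise conflicting runs, each extending the natural or the twin run of $h$, with total probability

$$q(h)+\tilde q(h)-c(h).\tag{5}$$

For settled $h$, take the more probable of its two runs. Otherwise take a minimizing $x$ and a minimum cut. Let $E$ be the left vertices on the source side and $\tilde E$ the right vertices on the sink side. Suppressing $h$ and $x$, expression (5) equals

$$\sum_{o\in E\setminus\tilde E}q(o)+\sum_{o\in\tilde E\setminus E}\tilde q(o)+\sum_{o\in E\cap\tilde E}\big(q(o)+\tilde q(o)-c(o)\big).$$

Take the natural runs for the first sum, the twin runs for the second, and the sets $K(h,x,o)$ for the third. Consider two chosen runs that belong to different $o$. If both extend natural runs, or both extend twin runs, they conflict. If they are of different kinds, they conflict because the cut contains no infinite edge. This proves the claim by induction.

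For the empty history, (LO) and (5) give $2-c\le1$. Hence $c=1$.

We now build the coupling forwards. Let $m(h)$ be the probability that both histories equal $h$. We maintain $m(h)\le c(h)$ for unsettled $h$. For each such $h$ and each $x$, choose a flow $F$ of value $m(h)$ by scaling down a maximal one.

If both histories equal an unsettled $h$, draw the next pair from $F/m(h)$. The diagonal capacities preserve the inequality $m\le c$.

In all other cases, continue the two sides independently. A side with a settled history uses its own conditional distribution. A natural side with unsettled history $h$ uses the residual distribution

$$\frac{q(h,x,o)-\sum_{\tilde o}F(o,\tilde o)}{q(h)-m(h)},$$

and a twin side uses the analogous one. Vanishing denominators occur only on null events. Adding the diagonal and residual contributions proves (a).

For (b), there is no conflict up to and including the first layer after which the histories differ or are settled. If they are equal and settled, property 2 shows that every later member of $T$ has a deviating parent. Its two settings therefore differ.

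If the histories differ, let $C$ be the first variable at which they do. Its settings must differ, although all earlier outcomes agree. Thus $C\in T$, and $C$ has a deviating parent $A$. By property 2, each member of $T$ in a later layer is a child of $A$ or $C$, so its settings differ too. This proves (b).

For (c), a settled natural history continues with its own conditional distribution by construction. If the natural history before $X_i$ is unsettled, no treatment with a child in $T\cap H_{i-1}$ deviates. By the previous paragraph the twin history then equals the natural one, so conditioning on it changes nothing. ∎

**Part 4. The classical model.** The Lemma covers only the reference values of the frozen inputs, and treats each $g$ separately. We combine it with the assumed classical model of $Q_S$, whose random response table we call $\lambda$. The aim is to construct runs for all natural regimes, at all input values, together with all twin runs.

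Group consecutive layers into *segments*, starting a segment at $L_0$ and at each $L_i$ for which $X_i$ is transparent. We treat the segments in order.

On the first segment, one copy of $\lambda$ supplies all natural outcomes.

For a segment starting at $L_i$ with $i>0$, let $Z$ be the set of inputs that are parents of all of $S\setminus H_{i-1}$. By property 3, the outcomes already constructed depend only on the value $z$ of $Z$. This set contains the common inputs and $X_1,\dots,X_i$, but no later $X_j$.

For each $z$, draw a fresh copy $\lambda_z$, conditioned to reproduce the natural outcomes already constructed on $H_{i-1}$ at $z$. There is one modification. If the frozen components of $z$ have their reference values, first draw $(o_i,\tilde o_i)$ from $\gamma_i$. Then condition $\lambda_z$ also to produce $o_i$ when all frozen inputs have their reference values. The table $\lambda_z$ supplies the natural outcomes on this segment whenever $Z=z$.

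The remaining layers $L_j$ of a segment have $j=0$ or a non-transparent $X_j$. On each of these, draw $\tilde o_j$ from $\gamma_j$ conditioned on the natural outcome $o_j$ at the reference values. Do this once for each $(g,x_1,\dots,x_j)$.

We check the distributions by induction over segments. Given the earlier natural outcomes at $z$, the table $\lambda_z$ has the corresponding conditional distribution of $\lambda$. In the modified case this follows from (a). So every natural regime has the correct distribution. At the reference values, the natural outcomes on the later layers of a segment follow their own conditional distributions, as (c) prescribes. Each pair of reference and twin runs therefore has the joint distribution of the Lemma.

Keep only the restrictions of the twin runs to $T$. We verify that no two runs conflict.

*Two natural runs.* Equal settings at a variable imply equal $z$. Both outcomes then come from the same table.

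*Two twin runs.* An unaffected variable has the same setting and outcome as in the reference run, by (b) and induction over its ancestors. For an affected variable in $L_j$, the setting contains $(g,x_1,\dots,x_j)$, and its outcome was drawn once for each such value.

*A twin run and a natural run.* Suppose $V\in T$ has the same setting $s$ in a twin run $\tilde r$ and a natural run $r$. Let $r_0$ be the natural run with the same inputs as $\tilde r$. We show that $V$ has setting $s$ in $r_0$ as well. Its outcome in $r_0$ then equals both of the others.

The input parents of $V$ agree with $s$ in $r_0$. Consider its parents $U\in S$ in topological order, and assume that the earlier ones agree. Let $R_U$ be the set of members of $S$ and inputs that reach $U$ along a path containing no other parent of $V$. Every observed parent of a member of $R_U\cap S$ lies in $R_U$, or is a parent of $V$ already dealt with.

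If $R_U$ contains no input, then $r$ and $r_0$ agree on $R_U$, because they do not conflict. Otherwise, since (P1) is absent, $R_U\cap S$ contains no treatment and so lies in $T$. Then $\tilde r$ and $r_0$ agree on $R_U$ by (b). In both cases the value of $U$ in $r_0$ is the one in $s$.

Fact (C) now gives (4).

**Part 5. Violations from the CHSH inequality.** In the remaining constructions, unmentioned members of $S$ output $0$. Unmentioned inputs are ignored by the model and held at $0$ in the argument. Treatments are set to $0$ unless stated otherwise.

A path from a treatment is always chosen to contain no further treatment. To *send a flag* along it, let the treatment naturally output $0$, set it to $2$ in the intervention, and let the relaying variables copy this value.

We use the standard qubit strategy with CHSH value $2\sqrt2$ [16], and the following instrumental version of it (compare [4,5,17]). Variable $U$ receives $z\in\{0,1,2\}$. It performs CHSH measurement $z$ if $z<2$, and outputs $0$ if $z=2$. Variable $V$ performs the CHSH measurement labelled by the outcome of $U$.

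These three regimes have no classical model in which the setting of $V$ varies only through $U$. Such a model would provide bits $U_0,U_1,V_0,V_1$. The data fix the distribution of $V_0$ and all probabilities $\Pr(U_z=y,V_y=b)$. They therefore fix the joint distribution of each pair $(U_z,V_0)$. They also fix $\Pr(U_0=V_1)-\Pr(U_1=V_1)$, because

$$\Pr(U_z=V_1)=\Pr(U_z=1,V_1=1)-\Pr(U_z=1,V_1=0)+\Pr(V_1=0).$$

The four bits would thus have CHSH value $2\sqrt2>2$.

*Pattern (P1).* Relay a binary input along its path to $U$, and let $U,V$ use the instrumental strategy. If $U$ is a treatment, setting it to $0$ supplies the third regime.

Otherwise set the treatment on the other path to $2$. Each member of $S$ before $U$ on the two paths outputs the maximum of its predecessors on these paths, or $0$ if it has none. Variable $U$ takes the corresponding maximum as $z$. Then $z$ is the input under observation and equals $2$ under intervention.

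In both cases $Q_S$ is classical by Result 1. No path variable except $U$ is a parent of $V$, so the pair in (4) is not classical.

*Pattern (P2), with (P1) absent.* Let the free input $X$ reach the affected variable $V$ without being its parent. Cut this path at its first parent $U$ of $V$. Likewise cut a path from a treatment to $V$ at its first parent of $V$. Since (P1) is absent, the first path contains no treatment and the two paths are disjoint.

Relay a ternary $X$ along the first path and send a flag along the second. Let $U,V$ use the instrumental strategy, except that $V$ outputs $0$ when it sees no flag. Under observation only $U$ is random, so $Q_S$ is classical. The kernel $Q_T$ contains all three regimes and is not classical.

*Pattern (P3), with (P2) absent.* Neither of the two affected variables reaches the other. Let them perform CHSH measurements chosen by their private inputs. Send a flag to one of them, and let it output $0$ when it sees no flag. Again $Q_S$ is classical, while $Q_T$ violates the CHSH inequality.

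*Pattern (P4) without $C\to D$, with (P2) absent.* There is no arrow $D\to C$ either. Let $A$ naturally output $0$, and set it to $1$. Let $C$ and $D$ perform CHSH measurements chosen by $A$ and $X$. Under observation $C$ has one setting, so $Q_S$ is classical. The two kernels together contain all four pairs of settings and violate the CHSH inequality.

**Part 6. Violations from a non-transparent input.** It remains to treat (P4) with $A\to C\to D$ and non-transparent $X$. We may assume that none of the cases of Part 5 occurs. In particular, $X$ reaches neither $A$ nor $C$, and all its children in $T$ are affected. There are two ways in which transparency can fail.

(i) There is an arrow $U\to V$ in $S$ with $U\in\mathrm{ch}(X)$ and $V\notin\mathrm{ch}(X)$. Here $V\notin T$, since otherwise it would be affected and give (P2).

(ii) Case (i) does not occur, and for some input $X'$ there are $U\in\mathrm{ch}(X)\setminus\mathrm{ch}(X')$ and $V\in\mathrm{ch}(X')\setminus\mathrm{ch}(X)$. We take $U=D$ if $D\notin\mathrm{ch}(X')$.

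If $U$ is an untreated parent of $D$ and not a child of $A$, then it is a child of $C$, and we replace $D$ by $U$. So whenever $U$ is a parent of $D$, it is a treatment or a child of $A$.

In each case we construct a quantum model with classical $Q_S$, a shared random bit $\phi$ with $\Pr(\phi=1)>0$, and two values $w_1,w_2$ of $X$. With all other inputs at $0$, the regimes $w_1,w_2$ will have these properties:

- (α) $D$ is computed from the inputs and shared randomness, and $D\ne0$ whenever $\phi=1$.
- (β) If $D=0$, all members of $S$ are $0$.
- (γ) In every classical model of $Q_S$, almost surely $D$ is nonzero in at most one of the two regimes.

In these models $A$ never takes the value $2$. In case (ii), $V$ outputs $0$ when $X'=0$.

We first show that this suffices. Set $A$ to $2$. On reading this value, let $C$ output $1-\phi$, and let $U$ output $0$ if it is a child of $A$. This leaves $Q_S$ unchanged. Under intervention with $X=w_i$, the event $C=0$ has positive probability. On this event $D\neq0$, and $D$ reads $0$ from all its parents in $S$.

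Suppose a classical model reproduced both kernels. The setting of $C$ is the same for $w_1$ and $w_2$, so $C=0$ is one event, common to both interventional regimes. On it, the natural value of $D$ at $w_i$ cannot be $0$. Otherwise, by (β), $D$ would have the same setting as under intervention but a different outcome. Hence $D\ne0$ in both natural regimes, contradicting (γ).

*Construction for (i).* We use the 18-ray Kochen–Specker set [18]. It consists of nine orthonormal bases of $\mathbb R^4$, which can be indexed by the cells of a $3\times3$ grid. The rays correspond to the pairs of cells in a common row or column, and each ray lies in exactly those two bases. Add a label $f_j$ for each cell $j$, giving 27 labels in all.

Let $\Pr(\phi=1)=1/9$, and let $U,V$ share a maximally entangled state of local dimension four. The input $X$ selects one of the following actions for $U$:

- for a cell $j$, output $f_j$ if $\phi=1$, and otherwise measure basis $j$ and output the ray;
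- for a label $\ell$, output $\ell$;
- for $X=w_i$, output $f_i$ if $\phi=1$, and otherwise $0$.

Given a ray, $V$ outputs $1$ exactly when $\phi=0$ and a test of that ray succeeds. Given $f_j$, it outputs $\phi$. Given $0$, it outputs $0$. If $D\ne U$, let $D$ indicate whether $U$ outputs one of the $f_j$, which it can compute from $X$ and $\phi$. Properties (α) and (β) hold.

For a classical model of these data, choose a cell $j$ uniformly. Match the two other cells in its row, and the two other cells in its column. Match the remaining four cells by rows or by columns, with equal probability. Mark $f_j$ and the four matched pairs. By symmetry, each ray is marked with probability $2/9$.

Let $V$ report whether its label is marked. For a cell, $U$ outputs the unique marked label belonging to it. For $w_i$, it outputs $f_i$ if that label is marked and $0$ otherwise. Its constant actions are unchanged, and $D$ is computed accordingly. This reproduces $Q_S$.

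In any classical model, the setting of $V$ is determined by the value of $U$. Let $V_\ell$ be its response to label $\ell$. The constant actions show that its mean is $2/9$ for a ray and $1/9$ for an $f_j$. The action for cell $j$ always yields $V=1$, so

$$V_{f_j}+\sum_{\ell\in\text{basis }j}V_\ell\ge1.$$

The left side has mean one, so equality holds almost surely. Summing over the nine cells counts every ray twice, which shows that $\sum_jV_{f_j}$ is odd. Its mean is one, so it equals one almost surely. Since $D\ne0$ at $w_i$ implies $V_{f_i}=1$, property (γ) follows.

*Construction for (ii).* We first describe $Q_S$ classically. Take a uniformly random $3\times3$ array of bits, and call its rows and columns *lines*.

According to $X'$, variable $V$ outputs one entry or the parity of one line. For two further values $0$ and $*$ of $X'$, it outputs $0$.

According to $X$, variable $U$ outputs the contents of one line. For $X=w_1$ it instead indicates whether all rows are even. For $X=w_2$ it indicates whether all columns are odd.

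If $D\ne U$, then $D$ sees both inputs. It outputs the same indicator as $U$ when $X\in\{w_1,w_2\}$ and $X'=0$, and outputs $0$ otherwise.

For the quantum model, draw the six line parities independently and uniformly. If the row and column totals agree, use a random array with these parities. If they disagree, use the magic-square strategy on two maximally entangled qubit pairs [19], with the signs of the observables adjusted to these parities.

In both cases, conditionally on the parities, a line is uniform among the strings of its parity. An entry on the line agrees with it, and an entry off the line is uniform and independent of it. For the magic square, the last statement holds because distinct Pauli operators are orthogonal in the trace inner product.

Thus the statistics for any pair of inputs involve at most four of the parities. Any five line parities of a random array are independent and uniform, so the quantum and classical kernels coincide. Let $\phi$ indicate that all rows are even and all columns are odd. Then $\Pr(\phi=1)=1/64$, and (α) and (β) hold.

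Consider any classical model of $Q_S$. Neither $U$ nor $D$ is a parent of $V$, so $V$ has a response $V_y$ to each value $y$ of $X'$. Let $U_x$ be the response of $U$ to $X=x$ with all its other parents at $0$.

The regime $X'=*$ fixes the distribution of $U_x$. For $y\neq0,*$, the data fix $\Pr(U_x=u,V_y=0)$, even if $V$ is a parent of $U$. By subtraction they fix the joint distribution of $(U_x,V_y)$.

The perfect correlations with the line outputs of $U$ now force the six parity responses of $V$ to be the parities of its nine entry responses. Moreover, $U_{w_1}=1$ forces all rows of this array to be even, and $U_{w_2}=1$ forces all columns to be odd. The two cannot both happen.

This proves (γ) if $D=U$. Otherwise, in regime $w_i$, the event $D=0$ implies $U_{w_i}=0$ by (β). These two events have equal probability, so $D=U_{w_i}$ almost surely, and (γ) follows again.

Each construction in Parts 5 and 6 uses at most two entangled qubit pairs. This completes the proof of Result 2. ∎

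### C. Proof of Result 3

Pass to the closure of the query. Only the district of the treatment $A$ can be unresolved. If it is not, both effects are identified.

Otherwise repeat Parts 2–4 of Appendix B with a modified twin regime: members of $T$ read $1-a$ when the outcome of $A$ is $a$. The treatment now always deviates. An input that reaches $A$ reaches every affected variable, so it is not contested, and $A\in L_0$. Since the paired runs do not conflict on $L_0$, they agree on $A$ and its ancestors in $S$. The rest of the argument is unchanged.

We obtain a classical model reproducing $Q_S$ and the joint distribution of $(A,T)$ in the twin regime. In both the quantum and the classical model, at the reference values of the frozen inputs,

$$Q_T(t)\big|_{do(a)}=\Pr\nolimits_{\rm natural}(A=a,\,T=t)+\Pr\nolimits_{\rm twin}(A=1-a,\,T=t).$$

The models therefore agree for both values of $a$, and Eq. (3) completes the proof. ∎

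### D. Proof of Result 4

Each of the observational events $0000$ and $1110$ conflicts, at $B$ or at $B'$, with each of the interventional events $0111$ and $1001$. Fact (C) gives Eq. (2).

Almeida et al. [20] constructed a tripartite non-signaling box with

$$P(000|000)+P(110|011)+P(011|101)+P(101|110)=\tfrac43.$$

Let $A$ naturally equal $0$. Let $C$ be the first output of the box on input $A$, and put $C'=A\oplus C$. Let $B$ and $B'$ be the other two outputs, on inputs $C$ and $C'$. The four probabilities in Eq. (2) are exactly the four terms above, so the bound is violated by $1/3$.

For the second claim, give one PR box to parties 1 and 2, and another to parties 3 and 4. The five events

$$(0000|0000),\quad(1110|0011),\quad(0011|0110),\quad(1101|1011),\quad(0111|1101)$$

conflict pairwise and each has probability $1/4$ [12]. Make the four settings and four outputs observed variables with one common cause. The only observed parent of each output is its setting. The treatment $A$ is the first setting, and naturally equals $0$.

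On these five events, the fourth setting is a function of $A$ and the first output. The second and third settings are functions of $A$ and the first and fourth outputs. Use these functions as the mechanisms of the settings. The first three events are then observational runs, and the last two are runs under $do(A{=}1)$. Their probabilities sum to $5/4$, whereas (C) bounds the sum by one.

In both graphs the hidden cause acts on every variable. Hence every observational distribution has a classical model, and every query is robust by Result 2. A small admixture of uniform noise makes the data strictly positive and preserves the violations. ∎
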